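# Sharp Context Lengths for the Convergence of In-Context Policy Evaluation with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Transformer can evaluate a policy in context by generating a chain of thought (CoT) whose tokens are batch temporal difference updates on one trajectory. The existing convergence guarantee needs a context length that depends on an eigenvalue of an unknown population matrix, so it covers no fixed length for all feature maps. This paper determines the worst-case probability, over all $d$-dimensional feature maps, that the CoT fails to converge. Let the context length $n$ be at least a constant multiple of the horizon $H=1/(1-\gamma)$. For chains with mixing time $\tau$, the probability is of order $\min\{1,\,d\cdot\mathrm{median}(\tau,H,\tau^2)/n\}$. For stationary reversible chains with arbitrarily slow mixing, it is of order $\log^{d-1}(n/H)\sqrt{H/n}$ for each fixed $d$, and the required context length is $He^{\Theta(d)}$. The upper bounds hold with a task-independent stepsize. The lower bounds give divergence for every stepsize.

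## 1 Introduction

In in-context reinforcement learning, a pretrained network with frozen parameters adapts to a task by reading experience from it (Laskin et al., 2023). For policy evaluation, Wang et al. (2025) showed that the layers of a linear Transformer can execute temporal difference (TD) learning (Sutton, 1988). Xie et al. (2026) showed that one layer suffices if it generates a CoT. Each generated token is then one batch TD update on the trajectory in the context.

Batch TD on a finite trajectory can diverge even though the data are on-policy. Xie et al. exclude this with probability $1-\delta$ by making the empirical TD matrix close to its population version $A$. In terms of the mixing time $\tau$, their condition reads

$$n\ \gtrsim\ \tau\,\mu^{-2}\,\bigl(d+\log(1/\delta)\bigr)\log(n/\delta),\qquad \mu=\lambda_{\min}\bigl(\tfrac12(A+A^\top)\bigr).\tag{1}$$

Their stepsize also depends on $\mu$, which can be arbitrarily small. Yet the stepsize and the context length of a Transformer are chosen before the task is known. This raises the question of how far (1) can be improved when nothing is assumed about the features.

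We give three answers. First, $\mu$ can be removed. A context of length of order

$$H+d\cdot\mathrm{median}(\tau,H,\tau^2)/\delta$$

suffices for every feature map, and the second term is optimal in all four parameters (Theorem 1). Second, for stationary reversible chains the mixing time can be removed too. The price is exponential in the dimension, and an example built from triangular matrices shows that it cannot be avoided (Theorem 2). Third, we determine how far the emergence theorem of Xie et al. extends to arbitrary features (Corollary 3).

## 2 Background

**Notation.** We write $\|z\|_W^2=z^\top Wz$, use $W^+$ for the pseudoinverse, and use $e_j$ for the standard basis vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Policy Evaluation

A *task* consists of:

- a finite irreducible aperiodic Markov chain $(S_t)$ with kernel $P_\pi$, stationary distribution $d_\pi$ and some initial distribution;
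- rewards $R_{t+1}=r(S_t)\in[-1,1]$;
- features $x(s)\in\mathbb R^d$ that span $\mathbb R^d$ and satisfy $\|x(s)\|\le1$.

Write $x_t=x(S_t)$, and let $v_\pi$ be the value function for the discount factor $\gamma$. The chain has *mixing time at most* the integer $\tau$ if $\max_s\|P_\pi^\tau(s,\cdot)-d_\pi\|_{\rm TV}\le1/4$. It is *reversible* if $d_\pi(s)P_\pi(s,s')$ is symmetric in $(s,s')$.

The context $(S_0,R_1,\dots,S_n)$ defines

$$\widehat A=\frac1n\sum_{t<n}x_t(x_t-\gamma x_{t+1})^\top,\qquad \widehat b=\frac1n\sum_{t<n}R_{t+1}x_t,\qquad \widehat C=\frac1n\sum_{t<n}x_tx_t^\top .$$

### 2.2 Linear Transformers with CoT

In the model of Xie et al., the prompt $Z$ has context columns $(x_t,\gamma x_{t+1},R_{t+1},0)$ followed by CoT columns $(0,0,1,w_k)$, with $w_0=0$. Given the last column $z$, one linear attention layer appends $z+\frac1nPZZ^\top Qz$. Their block-sparse matrices $P,Q$ have three free $d\times d$ blocks $\theta=(P_1,Q_1,Q_2)$ and generate

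$$w_{k+1}=w_k+\frac1nP_1\sum_{t<n}x_t\bigl(R_{t+1}+x_t^\top Q_1w_k+\gamma x_{t+1}^\top Q_2w_k\bigr).$$

Their choice $\theta_*=(\alpha I,-I,I)$ gives batch TD:

$$w_{k+1}=w_k+\alpha(\widehat b-\widehat Aw_k).\tag{2}$$

### 2.3 Worst-Case Failure Probabilities

Throughout, we assume

$$\gamma\in[\tfrac12,1),\qquad H=\frac1{1-\gamma},\qquad n\ge30H,\qquad \tau\ge10,$$

and, unless stated otherwise, $\alpha\in(0,\frac14]$.

Let $p_{\rm mix}$ be the supremum of $\Pr\bigl((w_k)\text{ does not converge}\bigr)$ over tasks with mixing time at most $\tau$ and any initial distribution. Let $p_{\rm rev}$ be the same supremum over reversible tasks with $S_0\sim d_\pi$ and any mixing time.

## 3 One Inequality on the Last State Guarantees Convergence

Define positive semidefinite matrices

$$G_t=(1-\gamma)x_tx_t^\top+\frac\gamma2(x_{t+1}-x_t)(x_{t+1}-x_t)^\top,\qquad M=\sum_{t<n}G_t .$$

Expanding and telescoping gives, for every $u\in\mathbb R^d$,

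$$n\,u^\top\widehat Au=u^\top Mu+\frac\gamma2\bigl((u^\top x_0)^2-(u^\top x_n)^2\bigr).\tag{3}$$

The only negative term comes from the last state. Convergence therefore does not require $\widehat A$ to be close to $A$. It is enough that the following event occurs:

$$\mathcal E=\{x_nx_n^\top\preceq M\}.$$

**Proposition 1.** *On $\mathcal E$, we have $\|I-\alpha\widehat A\|_2\le1$ and $u^\top\widehat Au\ge\|u\|_{\widehat C}^2/(2H)$ for all $u$. The equation $\widehat Aw=\widehat b$ has a unique solution $\widehat w$ in the range of $\widehat C$, and*

$$\|w_k-\widehat w\|^2\le\Bigl(1-\frac{\alpha\widehat\lambda}{2H}\Bigr)^k\|\widehat w\|^2,$$

*where $\widehat\lambda$ is the least positive eigenvalue of $\widehat C$. If $\widehat C=0$, all iterates vanish.*

Our lower bounds use a partial converse.

**Proposition 2.** *For any chain and features, there is a reward function with the following property. On every context for which $\widehat A$ is symmetric and not positive semidefinite, $\|w_k\|\to\infty$ for every $\alpha>0$.*

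Both propositions are proved in Appendix B.

## 4 Inference-Time Convergence with Mixing Dynamics

We first show that a trajectory covers a fresh block of transitions well, whatever the scale of the features.

**Lemma 1.** *Let the chain have mixing time at most $\tau$, and let $G(s,s')$ be arbitrary positive semidefinite $d\times d$ matrices. For $W\succ0$ and a stationary copy $(S'_t)$ of the chain, put*

$$\psi(W)=\mathbb E\min\Bigl\{1,\ \sum_{t<\tau}\operatorname{tr}\bigl(W^{-1}G(S'_t,S'_{t+1})\bigr)\Bigr\}.$$

*For every initial distribution, $\lambda>0$ and $m\ge1$, the matrix $W_m=\lambda I+\sum_{t<m}G(S_t,S_{t+1})$ satisfies $\mathbb E\,\psi(W_m)\lesssim d\tau/m$.*

Appendix C.1 contains the proof. The two terms of $G_t$ lead to two different bounds on $\Pr(\mathcal E^c)$, and the better of them is sharp. Put

$$\tau_\star=\mathrm{median}(\tau,H,\tau^2)=\min\{\max(\tau,H),\tau^2\}.$$

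**Theorem 1.** *We have*

$$p_{\rm mix}\asymp\min\{1,\ d\tau_\star/n\}.$$

*The upper bound holds for $\Pr(\mathcal E^c)$. The lower bound is attained by a stationary task whose feature covariance is a multiple of the identity, on an event where $\|w_k\|\to\infty$ for every $\alpha>0$.*

See Appendices C.2 and C.3 for the proof. The three values of $\tau_\star$ have a simple origin. A feature that grows geometrically along an excursion is harmful only when it first appears. A feature that grows linearly over $\ell$ steps adds only about $1/\ell+\ell/H$ to $M$ each time it appears. It therefore stays harmful after many appearances.

Theorem 1 is consistent with (1), which is preferable when $\mu$ is known to be large or $\delta$ is very small. It shows that the logarithmic dependence on $\delta$ in (1) cannot be kept once $\mu$ is removed.

When the value function is realizable, the limit of the CoT is also accurate on the context, again with no eigenvalue condition.

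**Corollary 1.** *Suppose that the mixing time is at most $\tau$, that $v_\pi(s)=x(s)^\top w_*$ for all $s$, and that the TD errors of $w_*$ have conditional variance at most $\sigma^2$. Then*

$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,\|\widehat w-w_*\|_{\widehat C}^2\bigr]\lesssim\frac{\sigma^2H^2d\tau\log n}{n}.$$

This is proved in Appendix C.4.

## 5 Inference-Time Convergence with Reversible Dynamics

Taking $\tau\ge n$ in Theorem 1 shows that no context length is safe for all stationary chains. Reversibility changes this, even if the context explores a negligible part of the state space. Define

$$\Psi_d(z)=\Bigl(1+\frac{\log z}{d}\Bigr)^{d-1}\frac1{\sqrt z}.$$

**Lemma 2.** *Let the chain be stationary and reversible, and put $L=\lfloor\log_2(n/\lceil H\rceil)\rfloor$. Except with probability at most*

$$12^d\binom{L+d}{d-1}\sqrt{H/n},$$

*there is $a\in\mathbb R^n$ with $x_n=\sum_{t<n}a_tx_t$ and $\|a\|^2\le1/H$.*

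The proof, in Appendix D.1, assigns a *type* to the past. The type records how far back one must look to represent the first $j$ coordinates of the current feature, for each $j$. Given the current state, the past and the future are independent and identically distributed. So a type of probability $p$ occurs on both sides with probability at least $p^2$. A deterministic counting argument shows that, for the harmful types, such coincidences are rare.

The next lemma shows that all $d-1$ logarithms are needed.

**Lemma 3.** *For all integers $d,N\ge1$ and all $B>0$, there are a finite set $F$, a symmetric transition matrix on $F$, and a map $v:F\to\mathbb R^d$ with the following property. For the chain $Y_1,\dots,Y_N$ with uniform start, with probability at least*

$$\tfrac12\max\{5^{-d}\Psi_d(N),\ 1-N2^{-d}\},$$

*there is $u$ such that $(u^\top v(Y_N))^2>B\sum_{t<N}(u^\top v(Y_t))^2$.*

Appendix D.2 gives the construction, a random walk on upper triangular matrices. Each dimension halves the expected length of the past against which the current feature has to compete.

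**Theorem 2.** *There is an absolute constant $c>0$ such that*

$$c^d\,\Psi_d(n/H)\ \le\ p_{\rm rev}\ \le\ 66^d\,\Psi_d(n/H).$$

*Moreover, $p_{\rm rev}\ge c$ whenever $n\le c\,2^dH$. The lower bounds are attained by tasks whose feature covariance has condition number at most $2$, on events where $\|w_k\|\to\infty$ for every $\alpha>0$.*

**Corollary 2.** *Fix $\delta\in(0,c)$. As $d\to\infty$, the context length beyond which $p_{\rm rev}\le\delta$ is $He^{\Theta(d)}$.*

Both are proved in Appendix D.3. The stationary start is needed. A birth-and-death chain on $\{0,\dots,n\}$ with strong upward drift is reversible. Started at $0$ with $x(i)=4^{i-n}$, it has $\widehat A<0$ with probability close to one.

## 6 Emergence with Arbitrary Features

Xie et al. study pretraining with the empirical update norm

$$J_k(\theta)=\bigl\|(\nabla_\theta w_k)(\widehat b-\widehat Aw_k)\bigr\|,$$

averaged over a dataset $\mathcal D$ of $N_{\rm train}$ trajectories from one task. Their Theorem 3 shows that $J_k(\theta_*;\mathcal D)\to0$ with probability $1-\delta$ under (1) with $\delta/N_{\rm train}$ in place of $\delta$. In this sense $\theta_*$ is a global minimizer as $k\to\infty$.

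**Corollary 3.** *For independent trajectories, the supremum over tasks with mixing time at most $\tau$ of $\Pr\bigl(J_k(\theta_*;\mathcal D)\not\to0\bigr)$ is of order*

$$\min\{1,\ N_{\rm train}\,d\tau_\star/n\}.$$

*The lower bound also holds for the event $J_k(\theta_*;\mathcal D)\to\infty$.*

Appendix E contains the proof. The emergence theorem thus extends to all feature maps, but the context length must then grow linearly with the size of the dataset.

## 7 Related Works

The closest work is Xie et al. (2026), whose model and loss we use. Their CoT construction builds on that of Huang et al. (2025) for regression. In regression the empirical matrix is always positive semidefinite, so the obstruction studied here is absent. Zhao et al. (2026) reproduce recursion (2) from a compressed context.

Finite-sample analyses of least-squares and batch TD control the empirical problem through the smallest eigenvalue of a Gram matrix (Lazaric et al., 2010; Tagorti and Scherrer, 2015; Prashanth et al., 2021). Eigenvalue-free rates are known for online TD (Bhandari et al., 2018; Lee and Orabona, 2026), which does not iterate on a fixed trajectory. We know of no earlier bound on the probability that (2) diverges that is uniform over features.

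The negative term in (3) can be removed by changing the data. Lazaric et al. set the last successor feature to zero. This changes the fixed point, even on a noiseless realizable task. Similarly, van Hasselt et al. (2019) prove stability when the batch consists of complete episodes. Our bounds concern the unmodified continuing trajectory used by Xie et al. The population version of (3) appears in Ollivier (2018) and Liu and Olshevsky (2021).

Several of our techniques have classical sources. Lemma 1 starts from the leave-one-out leverage argument for independent data (Forster and Warmuth, 2002). The martingale step in Corollary 1 goes back to Lai and Wei (1982), whose log-determinant bound depends on the scale of the features. Comparing one-sided and two-sided events, as in Lemma 2, is a device from the study of random walk intersections (Lawler, 1991). The link between products of triangular matrices and iterated maxima of paths appears in Biane et al. (2005).

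The rate $\log^{d-1}n/\sqrt n$ also governs the probability that the convex hull of a symmetric random walk misses the origin (Kabluchko et al., 2017). That result assumes exchangeable increments. Lemma 2 concerns a different event and allows any function of any reversible chain.

## 8 Conclusion

For arbitrary features, the failure probability of in-context TD with CoT is now known up to absolute constants under mixing. Under reversibility it is known up to a factor $e^{O(d)}$, and the base of the exponential in Corollary 2 remains open.

The results have three limitations. They do not cover contexts shorter than $30H$. They determine whether the CoT converges, while its speed still depends on the features, and divergence in the reversible example can be very slow. Finally, Corollary 1 controls the error on the context and not on unseen states.

## A Auxiliary Lemmas

**Lemma 4** (Levin and Peres, 2017, Section 4.5). *If the mixing time is at most $\tau$, then $\max_s\|P_\pi^m(s,\cdot)-d_\pi\|_{\rm TV}\le2^{-\lfloor m/\tau\rfloor}$. For $m\ge1$ this is at most $2\tau/m$.*

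**Lemma 5** (Cheeger's inequality; Levin and Peres, 2017, Chapter 13). *Let $(X_0,X_1)$ be one step of a finite stationary reversible chain. Suppose that $\Pr(X_1\notin U\mid X_0\in U)\ge\Phi$ whenever $0<\Pr(X_0\in U)\le1/2$. Then every real function $f$ satisfies $\operatorname{Var}f(X_0)\le\Phi^{-2}\,\mathbb E(f(X_1)-f(X_0))^2$.*

**Lemma 6** (Sparre Andersen's arcsine law; Feller, 1971, Section XII.8). *An $m$-step random walk with i.i.d. symmetric continuous increments attains its maximum at time $i$ with probability $\omega_i\omega_{m-i}$, where $\omega_i=\binom{2i}{i}4^{-i}$.*

The sequence $\omega_i$ decreases, and induction gives $\omega_i^2\ge1/(4i+1)$.

**Lemma 7** (amenability of solvable groups; Følner, 1955). *For every finite subset $\Sigma$ of a solvable group and every $\varepsilon>0$, there is a finite nonempty subset $F$ with $|\{g\in F:g\Sigma\not\subset F\}|\le\varepsilon|F|$.*

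## B Proofs in Section 3

### B.1 Proof of Proposition 1

On $\mathcal E$, identity (3) gives

$$u^\top\widehat Au\ge\frac{u^\top Mu}{2n}\ge\frac{\|u\|_{\widehat C}^2}{2H}.$$

Put $y_t=u^\top x_t$. By convexity,

$$(y_t-\gamma y_{t+1})^2\le(1-\gamma)y_t^2+\gamma(y_t-y_{t+1})^2\le2u^\top G_tu.$$

Since $\|x_t\|\le1$, it follows that $\|\widehat Au\|^2\le2u^\top Mu/n\le4u^\top\widehat Au$. For $\alpha\le1/4$ we obtain

$$\|(I-\alpha\widehat A)u\|^2\le\|u\|^2-\alpha\,u^\top\widehat Au.\tag{4}$$

The range $\mathcal V$ of $\widehat C$ contains $\widehat b$ and the range of $\widehat A$, hence every $w_k$. The form $u^\top\widehat Au$ is positive definite on $\mathcal V$, so $\widehat A$ restricts to a bijection of $\mathcal V$. Applying (4) to $u=w_k-\widehat w$ finishes the proof. ∎

### B.2 Proof of Proposition 2

For each of the finitely many state sequences in question, choose $u\neq0$ with $\widehat Au=-\rho u$ and $\rho>0$. Some $t<n$ has $u^\top x_t\ne0$, since otherwise $u^\top\widehat A=0$.

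The coefficient of $r(s)$ in $u^\top\widehat b$ is $u^\top x(s)$ times the empirical frequency of $s$. So $u^\top\widehat b$ is a nonzero linear form in $r$. Choose $r$ outside the finitely many hyperplanes on which these forms vanish. By symmetry of $\widehat A$,

$$u^\top w_k=\frac{(1+\alpha\rho)^k-1}{\rho}\,u^\top\widehat b,$$

which diverges. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 1

Note that $\psi$ decreases in the semidefinite order. Fix an integer $r\ge12$, and call $r\tau$ consecutive transitions a *group*.

**A fresh group detects a large $\psi$.** Fix $W$ with $\psi=\psi(W)\ge12/r$. Split a stationary group into $r$ blocks of length $\tau$. Let $Z_i\in[0,1]$ be the truncated trace of block $i$, so that $\mathbb EZ_i=\psi$.

For $i<j$, Lemma 4 and the Markov property give $\operatorname{Cov}(Z_i,Z_j)\le\psi\,2^{-(j-i-1)}$. Hence $\operatorname{Var}\sum_iZ_i\le5r\psi$. By Chebyshev's inequality,

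$$\Pr\Bigl(\sum_iZ_i\le1\Bigr)\le\frac{5r\psi}{(r\psi-1)^2}\le\frac12 .$$

Thus the sum $\Gamma'$ of $G$ over the group satisfies $\operatorname{tr}(W^{-1}\Gamma')>1$ with probability at least $1/2$.

**Leaving one group out.** Split the first $64dr\tau$ transitions into groups, and keep the second, fourth, and so on. Let $\Gamma_1,\dots,\Gamma_{32d}$ be their sums, and put $W=\lambda I+\sum_i\Gamma_i$.

Since $\sum_i\operatorname{tr}(W^{-1}\Gamma_i)\le d$, at most $2d$ of these traces exceed $1/2$. For any other index, $\Gamma_i\preceq W/2$, and so $\operatorname{tr}((W-\Gamma_i)^{-1}\Gamma_i)\le1$. Therefore some fixed $i$ satisfies

$$\Pr\bigl(\operatorname{tr}((W-\Gamma_i)^{-1}\Gamma_i)>1\bigr)\le1/16.$$

Replacing group $i$ by an independent stationary group changes the joint law of the kept groups by at most $3\cdot2^{-r}$ in total variation. Indeed, restarting from $d_\pi$ at group $i$ and at group $i+1$ costs $2^{-r}$ each. Restoring the joint law of the other groups costs at most another $2^{-r}$.

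Combining this with the first step,

$$\Pr\bigl(\psi(W_{64dr\tau})\ge12/r\bigr)\le\Pr\bigl(\psi(W-\Gamma_i)\ge12/r\bigr)\le2\bigl(\tfrac1{16}+3\cdot2^{-12}\bigr)\le\tfrac14 .$$

**Repetition.** The last bound holds for every initial distribution. Apply it to consecutive segments of length $64dr\tau$, using the Markov property and the monotonicity of $\psi$. For $z\in(0,1]$ and $r=\lceil12/z\rceil\le13/z$, this gives

$$\Pr(\psi(W_m)\ge z)\le4^{-\lfloor m/(64dr\tau)\rfloor}\le4\cdot4^{-zm/(832d\tau)}.$$

Integrating over $z$ proves the lemma. ∎

### C.2 Proof of Theorem 1: Upper Bound

By Proposition 1, it suffices to bound $\Pr\bigl(\|x_n\|_{(M+\lambda I)^{-1}}>1\bigr)$ uniformly in $\lambda>0$. These events increase to $\mathcal E^c$ as $\lambda\downarrow0$.

Let $m=\lfloor n/3\rfloor\ge8H$ and $W=\lambda I+\sum_{t<m}G_t$. Write $|z|=\|z\|_{W^{-1}}$, which dominates $\|z\|_{(M+\lambda I)^{-1}}$. Put $\psi=\psi(W)$. Lemma 1 gives $\mathbb E\psi\lesssim d\tau/n$.

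The events below depend only on $W$ and $(S_{n-m},\dots,S_n)$. By Lemma 4, at a cost of $2\tau/m$ in probability, we may take this last segment to be stationary and independent of $W$. Condition on $W$. For a fresh stationary block, let $X=\sum_{t<\tau}\operatorname{tr}(W^{-1}G'_t)$, so that $\psi=\mathbb E\min(1,X)$.

**The bound with $\max(\tau,H)$.** The number of $t<\tau$ with $|x'_t|>1$ is at most

$$\min(\tau,HX)\le\max(\tau,H)\min(1,X).$$

By stationarity, $\Pr(|x_n|>1\mid W)\le\max(\tau,H)\,\psi/\tau$. Hence $\Pr(\mathcal E^c)\lesssim d\max(\tau,H)/n$.

**The bound with $\tau^2$.** Cauchy–Schwarz and $\gamma\ge1/2$ give $|x'_\tau-x'_0|^2\le4\tau X$. Therefore

$$\mathbb E\bigl[1-e^{-|x'_\tau-x'_0|^2}\bigr]\le4\tau\psi .$$

The kernel $P_\pi^\tau$ leaves any set of stationary mass at most $1/2$ with probability at least $1/4$. Averaging this kernel with its time reversal preserves the stationary flow out of each set and all mean squared increments. So Lemma 5 gives, for independent $S,S'\sim d_\pi$ and every $f$,

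$$\mathbb E(f(S)-f(S'))^2\le32\,\mathbb E(f(S'_\tau)-f(S'_0))^2 .$$

The Gaussian kernel is positive semidefinite, so $1-e^{-|x(s)-x(s')|^2}$ is the squared distance of some Euclidean embedding of the states. Summing over the coordinates of that embedding gives

$$\mathbb E\bigl[1-e^{-|x(S)-x(S')|^2}\bigr]\le128\,\tau\psi .$$

By Markov's inequality, $\varepsilon:=\Pr(|x(S)-x(S')|>1/4)\lesssim\tau\psi$. Hence there is a $|\cdot|$-ball $\mathcal B$ of radius $1/4$ with $\Pr(x(S)\notin\mathcal B)\le\varepsilon$.

Except with probability $3\varepsilon$, the ball contains $x_n$ and at least half of $x_{n-m},\dots,x_{n-1}$. Let $\bar x$ be the average of those among the latter that it contains. Then

$$|x_n-\bar x|\le\tfrac12,\qquad \bar x\bar x^\top\preceq\frac2m\sum_{t<n}x_tx_t^\top\preceq\frac{2H}{m}M\preceq\tfrac14M .$$

The triangle inequality gives $\|x_n\|_{(M+\lambda I)^{-1}}\le1$. Taking expectations over $W$ yields $\Pr(\mathcal E^c)\lesssim d\tau^2/n$. ∎

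### C.3 Proof of Theorem 1: Lower Bound

**The chain.** Fix $2\le\ell\le\min(n,\tau/5)$ and $q\in(0,1/4]$. There is a hub $o$. For each *color* $j\in\{0,\dots,d\}$ there is a deterministic loop $(j,1)\to\dots\to(j,\ell)\to o$.

The hub holds with probability $1-1/\ell$. Otherwise it enters a loop, whose color is $0$ with probability $1-q$ and each $j\ge1$ with probability $q/d$. From every state,

$$P_\pi^\ell(s,o)\ge(1-1/\ell)^\ell\ge1/4.$$

Since $(3/4)^5<1/4$, the mixing time is at most $5\ell\le\tau$.

Set $x(j,i)=\phi_ie_j$ for $j\ge1$, and give all other states the zero feature. The feature covariance is a multiple of the identity, and $\widehat A$ is diagonal. By Proposition 2, it suffices to make a diagonal entry negative.

Start from stationarity. Each position $i$ has probability $1/(2\ell)$. The colors of the visited loops are i.i.d. and independent of the positions. Besides the last loop, the context meets at most $2n/\ell$ loops.

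**Geometric features.** Take

$$\ell=\min(n,\lfloor\tau/5\rfloor),\qquad \phi_i=4^{i-\ell},\qquad q=\tfrac14\min(1,d\ell/n).$$

With probability at least $q/4$, we have $S_n=(j,i)$ with $j\ge1$ and $i\ge2$. Given this, the expected number of other loops of color $j$ is at most $1/2$. If there is none, the terms of $n\widehat A_{jj}$ are $\phi_{i'}^2(1-4\gamma)<0$ for $i'<i$. Thus

$$p_{\rm mix}\ge q/8\gtrsim\min(1,d\tau/n).$$

**Tent features.** Take $\ell=\lfloor\min(\tau/5,\sqrt H)\rfloor$. If $\ell<256$, then $\tau_\star\lesssim\tau$ and the previous bound suffices. Otherwise set

$$\phi_i=\min(i,\ell+1-i)/\ell,\qquad q=2^{-11}\min(1,d\ell^2/n).$$

Each loop of color $j$ adds at most $\ell/H+(\ell+1)/(2\ell^2)\le2/\ell$ to $M_{jj}$.

With probability at least $q/4$, we have $S_n=(j,i)$ with $j\ge1$ and $\phi_i\ge1/4$. Given this, the expected number of other loops of color $j$ is at most $\ell/1024$, and $S_0$ has color $j$ with probability at most $1/4$. So, with conditional probability at least $1/2$, there are fewer than $\ell/256+1\le\ell/128$ loops of color $j$ and $e_j^\top x_0=0$. Then (3) gives

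$$n\widehat A_{jj}<\tfrac1{64}-\tfrac\gamma2\cdot\tfrac1{16}\le0 .$$

Thus $p_{\rm mix}\ge q/8\gtrsim\min\{1,\,d\min(\tau^2,H)/n\}$. Since $\tau_\star=\max\{\tau,\min(\tau^2,H)\}$, the two examples prove the claim. ∎

### C.4 Proof of Corollary 1

Let $\zeta_t=R_{t+1}+\gamma x_{t+1}^\top w_*-x_t^\top w_*$, which has conditional mean zero given $S_0,\dots,S_t$. Put

$$U_t=\sum_{s<t}\zeta_sx_s,\qquad V_t=\lambda I+\sum_{s<t}x_sx_s^\top .$$

On $\mathcal E$ we have $\widehat A(\widehat w-w_*)=U_n/n$. Proposition 1 and Cauchy–Schwarz give

$$\|\widehat w-w_*\|_{\widehat C}^2\le\frac{4H^2}{n}\,\|U_n\|_{(n\widehat C)^+}^2 .$$

The matrix $V_{t+1}$ is known at time $t$ and dominates $V_t$. Hence

$$\mathbb E\|U_{t+1}\|_{V_{t+1}^{-1}}^2\le\mathbb E\|U_t\|_{V_t^{-1}}^2+\sigma^2\,\mathbb E\min\bigl(1,\|x_t\|_{V_t^{-1}}^2\bigr).$$

For $t\ge2$, apply Lemma 1 with $G(s,s')=x(s)x(s)^\top$ and $m=\lfloor t/2\rfloor$, and apply Lemma 4 to $S_t$. The last expectation is then $\lesssim d\tau/t$. Sum over $t$ and let $\lambda\downarrow0$. ∎

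## D Proofs in Section 5

### D.1 Proof of Lemma 2

Extend the stationary chain to all $t\in\mathbb Z$. Let $x^{(j)}$ denote the first $j$ coordinates of $x$. Define scales and thresholds by

$$m_l=2^l\lceil H\rceil\quad(0\le l\le L+1),\qquad \vartheta_j=2^{j-d}/H\quad(0\le j\le d).$$

Note that $m_L\le n<m_{L+1}$.

**Types.** The left cost of time $t$ is

$$c_j^-(t,m)=\min\Bigl\{\|a\|^2:\ x_t^{(j)}=\sum_{s=t-m}^{t-1}a_sx_s^{(j)}\Bigr\},$$

with value $\infty$ if there is no such $a$. The right cost $c_j^+(t,m)$ uses $s=t+1,\dots,t+m$ instead.

The *left type* $(l_1,\dots,l_d)$ of $t$ is defined recursively from $l_0=0$. Let $l_j$ be the least $l\in[l_{j-1},L]$ with $c_j^-(t,m_l)\le\vartheta_j$, and let $l_j=L+1$ if there is none. The *right type* is defined in the same way from $c^+$.

If the left type of time $n$ has $l_d\le L$, the required vector $a$ exists. Types are nondecreasing, so at most $\binom{L+d}{d-1}$ of them have $l_d=L+1$. Fix one such type $\mathbf l$. Let $\mathcal T$ be the set of times whose left and right types both equal $\mathbf l$.

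**Claim.** *For $0\le j\le d$, every interval of $m_{l_j}$ consecutive integers contains at most $N_j=68^j\,2^dH$ points of $\mathcal T$.*

The case $j=0$ holds because $m_0\le2H$. For $j\ge1$, write

$$m=m_{l_{j-1}},\qquad m'=m_{l_j},\qquad N=N_{j-1},\qquad \vartheta=\vartheta_{j-1},$$

and note that $N\vartheta\ge1$. If $m'\le2m$, the induction hypothesis gives the bound $2N$. Otherwise $m'\ge4m$. By the definition of types, every $t\in\mathcal T$ then satisfies

$$c_{j-1}^\pm(t,m)\le\vartheta,\qquad c_j^\pm(t,m'/2)>2\vartheta,\tag{5}$$

where $c_0^\pm=0$. It suffices to show that an interval $I$ of length $m'/4$ contains at most $17N$ points of $\mathcal T$. Suppose that it contains more.

For $t\in\mathcal T\cap I$ and each side $\pm$, let $a^{t,\pm}$ attain the first cost in (5). Only the last coordinate is then left over:

$$x_t^{(j)}-\sum_sa_s^{t,\pm}x_s^{(j)}=\rho_t^\pm e_j .$$

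The second inequality in (5) forces $\rho_t^\pm\ne0$.

Choose $t\in\mathcal T\cap I$ minimizing $\max(|\rho_t^-|,|\rho_t^+|)$. At most $4N+1\le5N$ points of $\mathcal T$ lie within distance $2m$ of $t$. So one side of $t$, say the left, contains a set $\mathcal K\subset\mathcal T\cap I$ of $K>6N$ points at distance greater than $2m$.

For $s\in\mathcal K$, select the side with the larger residual, and call its coefficients and residual $a^s$ and $\rho_s$. Then $|\rho_s|\ge|\rho_t^-|$. With $\mathbf 1_s$ the indicator sequence of time $s$, put

$$b=\frac1K\sum_{s\in\mathcal K}\frac{\rho_t^-}{\rho_s}\,(\mathbf 1_s-a^s).$$

By construction $\sum_ib_ix_i^{(j)}=\rho_t^-e_j$, so the coefficients $a^{t,-}+b$ represent $x_t^{(j)}$. The support of $b$ lies in $[t-m'/2,\ t-m-1]$ and is disjoint from that of $a^{t,-}$.

By the induction hypothesis, each index lies in the support of at most $2N$ of the sequences $a^s$. Cauchy–Schwarz gives

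$$\|b\|^2\le\frac{2K+2\cdot2N\cdot K\vartheta}{K^2}\le\frac{6N\vartheta}{K}<\vartheta .$$

Hence $c_j^-(t,m'/2)\le2\vartheta$, contradicting (5). This proves the claim.

**Reversibility.** Stationarity and the claim for $j=d$ give

$$\Pr(0\in\mathcal T)\le N_d/m_{L+1}\le136^dH/n.$$

Given $S_0$, the sequences $(S_{-t})_{t\ge0}$ and $(S_t)_{t\ge0}$ are independent and have the same law. By Jensen's inequality,

$$\Pr(\text{left type}=\mathbf l)^2\le\mathbb E\bigl[\Pr(\text{left type}=\mathbf l\mid S_0)^2\bigr]=\Pr(0\in\mathcal T).$$

Take square roots and sum over the types. ∎

### D.2 Proof of Lemma 3

**A symmetric walk on triangular matrices.** Let $U$ be the exponential of the $d\times d$ upper shift matrix, so that

$$(U^{\pm1})_{ij}=(\pm1)^{j-i}/(j-i)!\qquad(i\le j).$$

For a parameter $\beta>0$, let $D$ be a random positive diagonal matrix such that

$$\log(D_{11}/D_{22}),\ \dots,\ \log(D_{d-1,d-1}/D_{dd}),\ \log D_{dd}$$

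are independent centered Gaussians with standard deviations $\beta^d,\dots,\beta^2,\beta$.

Let $\xi_s=D_sU^{\epsilon_s}D'_s$, where the $D_s,D'_s$ are copies of $D$, the $\epsilon_s$ are uniform signs, and all are independent. Then $\xi_s$ and $\xi_s^{-1}$ have the same law. Put $g_t=\xi_1\cdots\xi_t$ and $E_s=D_1D'_1\cdots D_{s-1}D'_{s-1}D_s$. We have

$$g_t=(E_1U^{\epsilon_1}E_1^{-1})\cdots(E_tU^{\epsilon_t}E_t^{-1})\,E_tD'_t .$$

Define processes $W_1,\dots,W_d$ by

$$\beta^{d+1-l}W_l(s)=\log\frac{(E_s)_{ll}}{(E_s)_{l+1,l+1}}\quad(l<d),\qquad \beta W_d(s)=\log(E_sD'_s)_{dd}.$$

They are independent Gaussian random walks, which we realize on one probability space for all $\beta$. Expanding the product gives

$$(g_t)_{1d}=\sum_{1\le s_1\le\dots\le s_d=t}\kappa_{\mathbf s}\exp\Bigl(\sum_{l=1}^d\beta^{d+1-l}W_l(s_l)\Bigr).\tag{6}$$

Here $s_l$, for $l<d$, is the factor in which the index passes from $l$ to $l+1$. Each $\kappa_{\mathbf s}$ is a sign divided by a product of factorials. In particular it is nonzero and does not depend on $\beta$.

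**The dominant term.** Put $T_0=1$, and let $T_l$ be the almost surely unique maximizer of $W_l$ on $[T_{l-1},N]$. Any other nondecreasing tuple in $[1,N]$ has a smaller value of $W_l$ at the first coordinate where it differs from $(T_1,\dots,T_d)$. Its term in (6) is therefore negligible in comparison as $\beta\to\infty$. On the event $\{T_d=N\}$, it follows that for all large $\beta$,

$$(g_N)_{1d}^2>B\sum_{1\le t<N}(g_t)_{1d}^2 .\tag{7}$$

**The probability that $T_d=N$.** Call this probability $q$. By Lemma 6, the sequence $N-T_l$ is a Markov chain that starts at $N-1$ and moves from $m$ to $i\le m$ with probability $\omega_i\omega_{m-i}$. Its mean halves at each step, so $q\ge1-N2^{-d}$.

Using $\omega_{m-i}\ge\omega_m$, we also get

$$q\ \ge\ \omega_{N-1}\sum_{N>i_1\ge\dots\ge i_{d-1}\ge0}\ \prod_{l<d}\omega_{i_l}^2\ \ge\ \frac1{2\sqrt N}\max\Bigl\{1,\frac{(\frac14\log N)^{d-1}}{(d-1)!}\Bigr\}\ \ge\ 5^{-d}\Psi_d(N).$$

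**Passing to a finite chain.** Fix $\beta$ so that (7) has probability greater than $3q/4$. This event is open in $(\xi_1,\dots,\xi_N)$. Approximate the law of $\xi_s$ weakly by finitely supported laws, and symmetrize them under inversion. By the portmanteau theorem, one of these laws still gives (7) probability greater than $3q/4$. Use this law from now on, and let $\Sigma$ be its support.

The group of invertible upper triangular matrices is solvable. Take $F$ from Lemma 7 with $\varepsilon=q/(4N)$. Let the chain move from $g$ to $g\xi$ if $g\xi\in F$, and stay at $g$ otherwise. This transition matrix is symmetric.

With $Y_0$ uniform, some move among the first $N$ is rejected with probability at most $q/4$. If none is rejected, then $Y_t=Y_0g_t$. Set $v(g)=ge_d$ and $u^\top=e_1^\top Y_0^{-1}$. Then $u^\top v(Y_t)=(g_t)_{1d}$, and (7) is the required inequality. It holds with probability at least $q/2$. ∎

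### D.3 Proofs of Theorem 2 and Corollary 2

**Upper bound.** If the vector $a$ of Lemma 2 exists, Cauchy–Schwarz gives

$$x_nx_n^\top\preceq H^{-1}\sum_{t<n}x_tx_t^\top\preceq M,$$

so $\mathcal E$ occurs. Moreover $\binom{L+d}{d-1}\le e^d(1+L/d)^{d-1}$ and $L\le2\log(n/H)$. Hence $\Pr(\mathcal E^c)\le(24e)^d\Psi_d(n/H)$, and $24e<66$.

**An amplitude process.** For the lower bound, we stretch each step of the chain in Lemma 3 over about $H$ steps.

Let $a_t$ be the stationary walk on $\{0,\dots,\ell\}$ that proposes $\pm1$ uniformly and rejects proposals that leave this set. *Mark* each rejection at $0$ independently with probability $1/\ell$. The marked process has the same law after time reversal.

The marks cut the context into *sojourns*. For a function $\phi$ with values in $[0,1]$ and $\phi(0)=0$, define the *weight* of a sojourn as the sum over its steps of

$$\phi(a_t)\bigl(\phi(a_t)-\gamma\phi(a_{t+1})\bigr).$$

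Every weight is at most $n$. We choose $\ell\asymp\sqrt H$ and $\phi$ so that the last weight is at most $-1/32$ with probability at least an absolute constant $c_0>0$.

Suppose first that $H$ exceeds a large absolute constant. Take $\ell=\lfloor\sqrt H\rfloor$ and $\phi(a)=a/\ell$, and run the process backward from time $n$. It starts at a level at least $\ell/2$ with probability at least $1/2$. Independently, by the central limit theorem, its first $\lfloor\ell^2/48\rfloor$ proposals sum to at most $-2\ell$ with probability bounded below. This forces at least $\ell$ rejections at $0$, and one of them is marked with probability at least $1-1/e$.

On these events, the last sojourn starts at $0$, ends with $\phi\ge1/2$, and has $T\le\ell^2/48$ steps. By the scalar case of (3), its weight is at most

$$\frac TH+\frac T{2\ell^2}-\frac1{16}\le-\frac1{32}.$$

For the remaining values of $H$, take $\ell=2$ and $(\phi(0),\phi(1),\phi(2))=(0,\frac14,1)$. With probability $1/48$, the context ends with a mark followed by two upward steps. The last weight is then $\frac14(\frac14-\gamma)\le-\frac1{16}$.

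In both cases the expected number of marks is $n/(2\ell(\ell+1))\lesssim n/H$. By Markov's inequality there is an integer $N$, with $n/H\le N\lesssim n/H$, such that the following event has probability at least $c_0/2$: there are at most $N$ sojourns, and the last weight is at most $-1/32$.

**The task.** Take $F$ and $v$ from Lemma 3 with this $N$ and $B=32n$. Rescale $v$ by a constant so that $\|v\|^2\le1/d$.

On $F\times\{0,\dots,\ell\}$, let the second coordinate follow the amplitude process, and let the first coordinate take one step at each mark. This kernel is symmetric. With features $x(g,a)=\phi(a)v(g)$, we get

$$n\widehat A=\sum_i(\text{weight of sojourn }i)\ v(Y_i)v(Y_i)^\top,$$

which is symmetric.

Given the marked amplitude process, the states $Y_i$ form a stationary segment. If there are at most $N$ of them, they have the law of a final segment of $Y_1,\dots,Y_N$. The vector $u$ of Lemma 3 then satisfies $u^\top\widehat Au<0$ whenever the last weight is at most $-1/32$. So $\widehat A$ has a negative eigenvalue with probability at least

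$$\frac{c_0}{4}\max\{5^{-d}\Psi_d(N),\ 1-N2^{-d}\}.\tag{8}$$

It remains to make the chain ergodic and the features well conditioned. Add $d$ absorbing states with features $e_1,\dots,e_d$. Let $d_\pi$ put half of its mass uniformly on these states and half uniformly on the old ones. At each step, with probability $1/(2n)$, resample the state from $d_\pi$.

The resulting chain is irreducible, aperiodic and reversible. Its feature covariance lies between $I/(2d)$ and $I/d$. With probability at least $1/4$, its context starts among the old states and is never resampled. So (8) loses at most a factor of $4$.

Finally, $\Psi_d(N)\gtrsim\Psi_d(n/H)$, and $N\le2^{d-1}$ when $n\le c\,2^dH$ for a small absolute $c$. Proposition 2 now gives both lower bounds.

**Corollary 2.** The inequality $1+y\le4e^{y/4}$ gives $\Psi_d(z)\le4^dz^{-1/4}$ for $z\ge1$. Hence $p_{\rm rev}\le\delta$ once $n\ge264^{4d}\delta^{-4}H$. In the other direction, $p_{\rm rev}\ge c>\delta$ for $30H\le n\le c\,2^dH$. ∎

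## E Proofs in Section 6

### E.1 Proof of Corollary 3

Consider one trajectory on which $\mathcal E$ occurs. At $\theta_*$, each partial derivative $\dot w_k$ of $w_k$ obeys

$$\dot w_{k+1}=(I-\alpha\widehat A)\dot w_k+h(w_k)$$

for a fixed affine map $h$. By Proposition 1, the iterates are bounded and $\|I-\alpha\widehat A\|_2\le1$. So $\nabla_\theta w_k$ grows at most linearly in $k$. Since $\widehat b-\widehat Aw_k$ decays geometrically, $J_k(\theta_*)\to0$. A union bound over the dataset and Theorem 1 give the upper bound.

For the lower bound, use the tasks of Appendix C.3. From (2),

$$\partial_\alpha w_k=k(I-\alpha\widehat A)^{k-1}\widehat b,\qquad \widehat b-\widehat Aw_k=(I-\alpha\widehat A)^k\widehat b .$$

Varying $\alpha$ moves $\theta$ in a direction of norm $\sqrt d$. As $\widehat A$ is symmetric,

$$J_k(\theta_*)\ge\frac k{\sqrt d}\ \widehat b^\top(I-\alpha\widehat A)^{2k-1}\widehat b .$$

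The matrix $I-\alpha\widehat A$ is positive definite because $\|\widehat A\|_2\le2$. On the divergence event it has an eigenvalue above $1$, and by Appendix B.2 the corresponding eigenvector is not orthogonal to $\widehat b$. Hence $J_k(\theta_*)\to\infty$ on that trajectory.

The losses are nonnegative, so one such trajectory makes the average diverge. If each trajectory has this property with probability $p$, then at least one has it with probability $1-(1-p)^{N_{\rm train}}\asymp\min(1,N_{\rm train}\,p)$. ∎
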